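# Pairwise Density Ratios for Online Reinforcement Learning: Below the Cubic Rate, Above the Quadratic One

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortila, Foster, Jiang, Sekhari and Xie showed that an MDP with coverability $C$ and horizon $H$ can be learned online from two function classes. One class contains $Q^\star$, and the other contains the density ratio of every pair of candidate policies. Their algorithm uses order $H^4C^2/\varepsilon^4$ episodes, and they asked whether a $1/\varepsilon^2$ rate is possible.

Under the same assumptions, we give an algorithm (SIFT) that uses order $H^{8/3}C^{5/3}/\varepsilon^{8/3}$ episodes, up to logarithmic factors. SIFT fits Bellman error tests for a whole version space at once and validates them on fresh data.

We also answer their question in the negative. Every algorithm needs $\Omega(C^{4/3}/\varepsilon^{7/3})$ episodes, even when $H=3$ and both classes have polylogarithmic description length.

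## 1 Introduction

Density ratios let a learner evaluate one policy with data from another. In offline reinforcement learning they can replace Bellman completeness (Xie and Jiang, 2020). Amortila et al. (2024a) brought this benefit to online learning under *coverability*, the existence of a distribution that covers all candidate policies (Xie et al., 2023).

Their algorithm, GLOW, has two guarantees. It attains a $1/\varepsilon^2$ rate if the weight class $\mathcal W$ contains the ratio of every policy to every *mixture* of policies. Their main result (Theorem 3.2) asks only for ratios between *pairs* of policies, and uses

$$\widetilde O\big(H^4C^2\varepsilon^{-4}\log(|\mathcal F||\mathcal W|/\delta)\big)$$

episodes, where $\mathcal F$ is the value function class. The loss arises because describing a ratio to a large mixture takes many pairwise ratios. They left open whether the loss can be removed. We ask:

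> *How much does it cost to have only pairwise density ratios?*

**Our contributions.** We place the optimal exponent of $1/\varepsilon$ between $7/3$ and $8/3$.

- **A subcubic upper bound.** Under the assumptions of their main result, $\widetilde O\big(H^{8/3}C^{5/3}\varepsilon^{-8/3}\log(|\mathcal F|/\delta)\log(|\mathcal W|/\delta)\big)$ episodes suffice (Theorem 3.1). This improves the exponents of $H$, $C$ and $1/\varepsilon$, at the price of one more logarithmic factor in the class sizes.
- **A superquadratic lower bound.** Under the same assumptions, $\Omega(C^{4/3}\varepsilon^{-7/3})$ episodes are necessary (Theorem 4.1). This resolves the open question.

**Paper organization.** Section 2 states the assumptions, Sections 3 and 4 present the two bounds, and Section 5 discusses what remains open. Related work and full proofs are in the appendix.

### 1.1 Preliminaries

**MDPs.** The MDP has countable state and action spaces, horizon $H$, and nonnegative rewards with $\sum_h r_h\le1$. We write $z=(x,a)$ for a state-action pair, $J(\pi)$ for the expected return of $\pi$, and $d_h^\pi$ for the law of $z_h$ under $\pi$. The optimal value function is $Q^\star$, with greedy policy $\pi^\star$.

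**Online RL.** The learner collects episodes adaptively. It then outputs a randomized Markov policy $\widehat\pi$, or a distribution over such policies. Its risk is $J(\pi^\star)-\mathbb E_{\widehat\pi}J(\widehat\pi)$.

## 2 Problem Setup: Pairwise Ratios and Coverability

The learner has a finite class $\mathcal F$ of $[0,1]$-valued functions $f=(f_1,\dots,f_H)$, with $f_{H+1}=0$. Let $\Pi=\{\pi_f\}$ be their greedy policies. The learner also has a finite class $\mathcal W$ of $[0,\infty]$-valued functions, whose layer-$h$ components form $\mathcal W_h$. The following conditions are those of Amortila et al. (2024a, Theorem 3.2).

**Assumption 2.1 (Value realizability).** $Q^\star\in\mathcal F$.

**Assumption 2.2 (Pairwise ratio realizability).** For all $\pi,\pi'\in\Pi$ and all $h$, $d_h^\pi/d_h^{\pi'}\in\mathcal W_h$. Here $0/0=1$, and $a/0=\infty$ for $a>0$.

**Definition 2.1 (Coverability).** $C_{\rm cov}=\max_h\inf_{\nu}\max_{\pi\in\Pi}\|d_h^\pi/\nu\|_\infty$, where $\nu$ ranges over distributions on state-action pairs.

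As with GLOW, the learner knows a bound $C\ge C_{\rm cov}$.

**Additional notation.** Let $d_f(h,z)=d_h^{\pi_f}(z)$ and $v_f=\mathbb E[\max_a f_1(x_1,a)]$. The halved Bellman residual and its conditional mean are

$$\xi_{f,h}=\tfrac12\big(f_h(z_h)-r_h-\max_a f_{h+1}(x_{h+1},a)\big),\qquad \Delta_f(h,z)=\mathbb E[\xi_{f,h}\mid z_h=z].$$

Both lie in $[-1,1]$, and $\Delta_{Q^\star}=0$. The symbols $O$ and $\lesssim$ hide absolute constants. $\widetilde O$ also hides factors polylogarithmic in $H$, $C$, $1/\varepsilon$ and $\log(|\mathcal F|/\delta)$.

## 3 Online RL at a Subcubic Rate

### 3.1 Algorithm and Key Ideas

SIFT repeatedly removes a constant fraction of a version space $\mathcal V\subseteq\mathcal F$. Let $q$ be the uniform distribution on $\mathcal V$. About $K\approx HC/\varepsilon$ policies drawn from $q$ cover almost all of a typical occupancy. The weight that transfers Bellman error from these policies to $\pi_f$ involves $K$ ratios. A union bound over them multiplies the ideal rate $H^2C/\varepsilon^2$ by $K$, which gives only a cubic rate.

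We reduce this factor to $L\approx K^{2/3}$. Value realizability is what makes this possible. Since $Q^\star$ has zero Bellman error on every set, a candidate can be refuted using a small part of its occupancy.

**Parameters.** Fix a small absolute constant $c_0$ and a large one $c_1$. Let $\eta=\varepsilon/(8H)$. Let $\Lambda\ge3$ be the least integer such that

$$K=2^\Lambda-1\quad\text{and}\quad \gamma=C/K\quad\text{satisfy}\quad \Lambda^2\gamma\le c_0\eta.$$

Set

$$L=2^{\lceil2\Lambda/3\rceil}-1,\qquad s=\frac{16\Lambda K}{L},\qquad T=\Big\lceil4\log\frac{K|\mathcal F|}{\delta}\Big\rceil,$$

$$\delta_0=\frac{\delta}{THK^2},\qquad \iota=\log\frac{K|\mathcal W|}{\delta_0},\qquad n=\Big\lceil\frac{c_1\Lambda^2KL\iota}{\gamma}\Big\rceil.$$

**Occupancies as sets.** Consider points $\omega=(h,z,y)$ with $y\ge0$. Let $\mu$ be $1/H$ times the product of counting measure in $(h,z)$ and Lebesgue measure in $y$. As in rejection sampling, represent $d_f$ by the set $S_f=\{y<d_f(h,z)\}$. By Lemma B.1,

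$$\mu(S_f)=1,\qquad \mu\Big(\bigcup_fS_f\Big)\le C,\qquad \mathcal E_f:=\int_{S_f}\Delta_f\,d\mu=\frac{v_f-J(\pi_f)}{2H}.\tag{1}$$

**Anchors, cells and probes.** Draw *anchors* $g_1,\dots,g_K$ independently from $q$, and write $d_j=d_{g_j}$. Define $M_0=0$ and

$$M_j=\begin{cases}M_{j-1}+d_j,&j\le L,\\ \max(M_{j-1},d_j),&j>L,\end{cases}\qquad Z_j=\{M_{j-1}\le y<M_j\}.$$

The *cells* $Z_j$ are disjoint. A *probe* of index $j$ is an episode of $\pi_{g_j}$ together with an independent $U\sim\mathrm{Unif}[0,1)$. At layer $h$ it represents the point

$$\omega=(h,z_h,y),\qquad y=Ud_j+\mathbf 1\{j\le L\}M_{j-1}.$$

If $j\le L$, this point is uniform on layer $h$ of $Z_j$. If $j>L$, it is uniform on layer $h$ of $S_{g_j}$, which contains $Z_j$. The learner observes $U$ but not $y$.

**Envelopes.** Run each anchor for $\lceil n/K\rceil$ episodes, and let $\mathcal D_{j,h}$ be the layer-$h$ samples of anchor $j$. For each $j>L$ and each $h$, let $\widehat\rho_j(h,\cdot)$ maximize

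$$\sum_{i\le L}\sum_{z\in\mathcal D_{i,h}}\log\frac{\rho(z)}{1+\rho(z)}+\sum_{z\in\mathcal D_{j,h}}\log\frac1{1+\rho(z)}$$

over all sums $\rho$ of $L$ members of $\mathcal W_h$, reading $\infty/(1+\infty)$ as $1$. This estimates $M_L/d_j$. The *envelope* of cell $j$ is

$$B_j=\{\tfrac12\widehat\rho_jd_j\le y<d_j\},$$

with the convention $0\cdot\infty=0$.

**Blocks.** There is one *light block* for each $k\in\{1,2,4,\dots,2^{\Lambda-1}\}$. If $k\le L$, its index list $\mathcal J_k$ is $\{k,\dots,2k-1\}$. Otherwise $\mathcal J_k$ consists of $L$ independent uniform draws from that range, and sums over it count multiplicity. There is also one *heavy block*. A probe of a block uses a uniformly random entry of the block's list.

In each block, a candidate $f$ has a target set for every index $j$. It is specified by a set $N\subseteq\{L+1,\dots,K\}$ with $|N|\le s$ and, in a light block, a set $I\subseteq\mathcal J_k$.

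| Block | List | Weight $k$ | Penalty $\beta$ | Group size $m$ | Target at index $j$ (otherwise empty) |
|---|---|---|---|---|---|
| Light | $\mathcal J_k$ | $k$ | $k/(3K)$ | $k$ | $(S_f\cap Z_j)\setminus\bigcup_{i\in N}B_i$, if $j\in I$ |
| Heavy | $[K]$ | $K$ | $L/(3K)$ | $1$ | $(S_f\cap B_j)\setminus\bigcup_{i\in N,\,i<j}B_i$, if $j\in N$ |

**Advice.** Pairwise ratios determine whether a probe lands in its target. Put

$$\tilde y=y/d_j=U+\mathbf 1\{j\le L\}\sum_{i<j}d_i/d_j.$$

- $\omega\in Z_j$ if and only if $\tilde y\ge M_{j-1}/d_j$. The right side is a function of $(d_i/d_j)_{i<j}$.
- $\omega\in S_f$ if and only if $\tilde y<d_f/d_j$.
- Given $\omega\in S_f$, we have $\omega\in B_i$ if and only if $\frac12\widehat\rho_iw\le\tilde y<w$, where $w=(d_i/d_f)(d_f/d_j)$.

An *advice* $\alpha$ supplies the index sets, and a guess from $\mathcal W_h$ for each ratio, separately for every block and layer.

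- In a light block, the *shared* advice guesses $d_i/d_j$ for $j\in\mathcal J_k$ and $i<j$. The *private* advice of each $f\in\mathcal V$ gives $N$ and $I$. It also guesses $d_f/d_j$ for $j\in\mathcal J_k$ and $d_i/d_f$ for $i\in N$.
- The heavy block has no shared advice. The private advice of $f$ gives $N$, and guesses $d_f/d_i$ and $d_i/d_f$ for $i\in N$.

Applying the membership rules to the guesses gives an observable *claim* $c_f\in\{0,1\}$, which depends on the probe only through $(j,z_h,U)$. We damp claims made by many candidates at once:

$$b_f=c_f\cdot\Pr[\mathrm{Bin}(m-1,\bar c)<3\Lambda],\qquad \bar c=\mathbb E_{f'\sim q}c_{f'}.\tag{2}$$

There is no damping in the heavy block. The *score* of $f$ is

$$R_f^\alpha(\lambda)=\frac1H\sum_{h=1}^H\sum_{\text{blocks}}k\,\mathbb E\big[b_f\,(\xi_{f,h}-\lambda\beta)\big],\tag{3}$$

where each expectation is over one probe of the block.

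> **Algorithm 1: PRUNE$(\mathcal V)$**
> 1. Draw the anchors and, independently, the lists. Fit the envelopes.
> 2. Collect $n$ probes per block, and let $\widehat R$ be the empirical version of (3). Choose $\widehat\alpha$ to maximize $q\{f:\widehat R_f^\alpha(3)\ge\eta/4\}$.
> 3. Collect $n$ fresh probes per block, giving scores $\widehat R'$. Remove every $f$ with $\widehat R_f'^{\,\widehat\alpha}(1)\ge\eta/8$.

> **Algorithm 2: SIFT**
> 1. Estimate all $v_f$ by $\widehat v_f$, to uniform accuracy $\varepsilon/8$ with confidence $1-\delta_0$. Set $[u_-,u_+]=[0,1]$ and pick any $\widehat\pi\in\Pi$.
> 2. While $u_+-u_->\varepsilon/4$, set $u=(u_-+u_+)/2$ and $\mathcal V=\{f:\widehat v_f\ge u\}$. Run at most $T$ of the following rounds, stopping if $\mathcal V$ is empty.
>    - Draw $f$ uniformly from $\mathcal V$. Estimate $J(\pi_f)$ to accuracy $\varepsilon/8$ with confidence $1-\delta_0$.
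>    - If the estimate is at least $u-\varepsilon/2$, *accept*: set $\widehat\pi=\pi_f$ and $u_-=u$, and end the rounds. Otherwise call PRUNE$(\mathcal V)$.
>
>    If no round accepted, set $u_+=u$.
> 3. Return $\widehat\pi$.

### 3.2 Main Result: Sample Complexity Bound for SIFT

**Theorem 3.1 (Risk bound under pairwise ratio realizability).** *Let $\varepsilon,\delta\in(0,1/2)$, and suppose Assumptions 2.1 and 2.2 hold. With probability at least $1-\delta$, SIFT returns a policy $\widehat\pi\in\Pi$ with $J(\pi^\star)-J(\widehat\pi)\le\varepsilon$. The number of episodes it uses is*

$$\widetilde O\left(\frac{H^{8/3}C^{5/3}}{\varepsilon^{8/3}}\,\log\frac{|\mathcal F|}{\delta}\,\log\frac{|\mathcal W|}{\delta}\right).$$

Compared with GLOW, this saves a factor $C^{1/3}(H/\varepsilon)^{4/3}$ and replaces a sum of two logarithms by their product. The output is a single deterministic policy. Neither algorithm is computationally efficient.

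### 3.3 Proof Sketch

Suppose $\mathcal E_f\ge\eta$. Call cell $j>L$ *heavy* for $f$ if $\mu(S_f\cap Z_j)>\gamma L/j$, and call all other cells *light*.

If the error lies on light cells, it is spread widely enough that $L$ cells per dyadic range detect it. Describing those cells at scale $k$ takes about $kL$ ratios. These ratios are shared, however, and each probe matters to only about a $1/k$ fraction of candidates. A typical candidate therefore pays for only about $L$ ratios.

If the error lies on heavy cells, a typical $f$ has only about $K/L$ of them. The envelopes confine its test to a set of mass about $C/L$, which inflates the ideal variance by $K/L$. The total overhead is $(K/L)^2$. Balancing the two cases gives $L=K^{2/3}$.

The fitted advice may overfit against a few candidates, possibly including $Q^\star$. The fresh sample protects $Q^\star$.

## 4 The Quadratic Rate Is Unattainable

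**Theorem 4.1 (Lower bound under pairwise ratio realizability).** *There is an absolute constant $c>0$ such that the following holds for all $C\ge5$ and $0<\varepsilon\le c/\sqrt C$. There are classes with*

$$\log|\mathcal F|=O(\log(C/\varepsilon)),\qquad\log|\mathcal W|=O(\log^2(C/\varepsilon)),$$

*and a family of MDPs with $H=3$, each satisfying Assumptions 2.1 and 2.2 and $C_{\rm cov}\le C$. Every algorithm that uses at most $c\,C^{4/3}\varepsilon^{-7/3}$ episodes has risk greater than $\varepsilon$, with probability at least $2/3$, on some member of the family.*

Taking $C=5$ rules out every bound of the form $\mathrm{poly}(C,H,\log|\mathcal F|,\log|\mathcal W|,\log\frac1\varepsilon)/\varepsilon^2$. By online-to-batch conversion, it also rules out the corresponding $\sqrt T$ regret bounds.

The construction hides informative states among many uninformative ones. Each policy visits many rooms, and recognizing its informative states requires a different secret in each room. Policies that differ in their first two steps share at most one room-action pair, so their ratio involves only two secrets. An action that cannot be guessed makes $Q^\star$ independent of all the secrets.

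## 5 Discussion

**The exact exponent.** Our bounds do not match, and the optimal exponent in $[7/3,8/3]$ remains open.

**Class sizes and computation.** We do not know whether the product of logarithms in Theorem 3.1 is necessary, or whether an oracle-efficient algorithm can attain a subcubic rate.

## A Additional Related Work

**Online reinforcement learning.** The closest work is Amortila et al. (2024a). We take from it, and from Xie and Jiang (2020), the use of weighted Bellman errors. Our penalty plays the role of GLOW's quadratic regularizer. Other guarantees under coverability assume Bellman completeness (Xie et al., 2023), resets (Mhammedi et al., 2024), or models or different weight function conditions (Amortila et al., 2024b). Assigning each point to the first policy that covers it also appears, for trajectory segments, in Li et al. (2026). They also use lines in a finite geometry to limit pairwise overlap.

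**Offline reinforcement learning.** Van der Laan and Kallus (2026) evaluate a fixed policy from a realizable occupancy ratio. Hiding groups of states from the value class is the basis of lower bounds by Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026). Our construction adapts that idea to online access with all pairwise ratios realizable.

**Techniques.** Lemma C.1 adapts the Maurey sampling argument used in margin bounds (Schapire et al., 1998). Lemma C.2 uses the standard Hellinger analysis of maximum likelihood (e.g., Zhang, 2006).

## B Technical Tools

**Lemma B.1 (Xie et al., 2023; Jiang et al., 2017).** *The relations in (1) hold.*

**Proof.** Each $d_f(h,\cdot)$ sums to one. If $d_f(h,\cdot)\le C'\nu$ for all $f$, then $\sum_z\max_fd_f(h,z)\le C'$. Letting $C'\downarrow C_{\rm cov}$ gives the second relation. Along $\pi_f$, the sum $2\sum_h\xi_{f,h}$ telescopes to $\max_af_1(x_1,a)-\sum_hr_h$. Taking expectations gives the third. ∎

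We use two standard exponential moment bounds:

$$|X|\le1\ \Rightarrow\ \mathbb Ee^X\le e^{\mathbb EX+\mathbb EX^2},\qquad\quad |X|\le a,\ \mathbb EX=0\ \Rightarrow\ \mathbb Ee^X\le e^{a^2/2}.\tag{4}$$

## C Proofs from Section 3 (Upper Bound)

Throughout, $L\asymp K^{2/3}$ and $e^{-\Lambda}\le1/K\le\gamma\le c_0$.

### C.1 Supporting Technical Results

**Lemma C.1 (Uniform concentration over advice).** *Fix the anchors, lists, envelopes and $\lambda\in\{1,3\}$. With probability at least $1-(\Lambda+1)H\delta_0$, the following holds for every advice $\alpha$. There are numbers $\mathrm{err}_f\ge0$ with $\mathbb E_{f\sim q}\mathrm{err}_f\le2\Lambda\gamma$ such that, for all $f\in\mathcal V$,*

$$R_f^\alpha(\lambda+1)-\mathrm{err}_f\le\widehat R_f^\alpha(\lambda)\le R_f^\alpha(\lambda-1)+\mathrm{err}_f.$$

**Proof.** Fix a block and a layer. Let $\Theta$ be the set of shared advice, and $\Phi$ the set of private advice for one candidate. Consider $\mathbf f=(f^1,\dots,f^m)\in\mathcal V^m$ and

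$$\tau=(\theta,\phi_{1:m},\sigma_{1:m})\in\Theta\times\Phi^m\times\{0,\pm1\}^m.$$

Let $c_i$ be the claim produced by $(\theta,\phi_i)$. Define the following functions of a probe:

$$G=\mathbf 1\Big\{\sum_lc_l\le3\Lambda\Big\}\sum_i\sigma_ic_i(\xi_{f^i,h}-\lambda\beta),\qquad \bar G=\mathbf 1\Big\{\sum_lc_l\le3\Lambda\Big\}\sum_i|\sigma_i|c_i.$$

Since $\beta\le1/3$, we have $|G|\le2\bar G\le6\Lambda$ and $G^2\le12\Lambda\bar G$. Put

$$\zeta=\frac{\beta}{12\Lambda},\qquad Y(\mathbf f,\tau)=(\widehat{\mathbb E}-\mathbb E)G-\beta\,\mathbb E\bar G,\qquad \Gamma=\log\frac{|\Theta|(3|\Phi|)^m}{\delta_0},$$

where $\widehat{\mathbb E}$ averages over the $n$ probes. By (4), $e^{\zeta nY}$ has expectation at most one. Markov's inequality gives $\mathbb E_{\mathbf f\sim q^m}\sum_\tau e^{\zeta nY}\le e^\Gamma$ with probability at least $1-\delta_0$. On this event, Jensen's inequality gives

$$\mathbb E_{\mathbf f\sim q^m}\max_\tau Y(\mathbf f,\tau)\le\frac{12\Lambda\Gamma}{\beta n}.\tag{5}$$

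Now take any advice $(\theta,(\phi_f)_f)$, and let $D_f=(\widehat{\mathbb E}-\mathbb E)[b_f(\xi_{f,h}-\lambda\beta)]$. Set $\sigma_f=\mathrm{sign}(D_f)$ if $|D_f|>\beta\mathbb Eb_f$, and $\sigma_f=0$ otherwise. In (5), choose $\phi_i=\phi_{f^i}$ and $\sigma_i=\sigma_{f^i}$. Given the probe and $f^i$, the number of other claims is $\mathrm{Bin}(m-1,\bar c)$. By (2),

$$\mathbb E_{\mathbf f}G=m\,\mathbb E_{f\sim q}[\sigma_fb_f(\xi_{f,h}-\lambda\beta)],\qquad \mathbb E_{\mathbf f}\bar G=m\,\mathbb E_{f\sim q}[|\sigma_f|b_f].$$

Therefore

$$k\,\mathbb E_{f\sim q}\big(|D_f|-\beta\mathbb Eb_f\big)_+\le\frac{12\Lambda}{n}\cdot\frac k\beta\cdot\frac\Gamma m.\tag{6}$$

In a light block, $\log|\Theta|\le2kL\iota$ and $\log(3|\Phi|)\lesssim(L+s)\iota\lesssim\Lambda L\iota$. So $\Gamma/m\lesssim\Lambda L\iota$, while $k/\beta=3K$.

In the heavy block, $\Gamma/m\lesssim s\iota$ and $k/\beta=3K^2/L$. Their product is $O(\Lambda K^3\iota/L^2)=O(\Lambda KL\iota)$.

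In both cases the right side of (6) is at most $\gamma$ when $c_1$ is large. Take a union bound over the $\Lambda+1$ blocks and $H$ layers. Define $\mathrm{err}_f$ by summing $k(|D_f|-\beta\mathbb Eb_f)_+$ over blocks and averaging over layers. ∎

**Lemma C.2 (Envelopes).** *Given the anchors, with probability at least $1-KH\delta_0$, every $j>L$ satisfies*

$$\mu(Z_j\setminus B_j)\le\gamma,\qquad\mu(B_j\cap\{y<M_L/4\})\le\gamma.$$

**Proof.** Fix $j$ and $h$, and put $n_0=\lceil n/K\rceil$. Let $\rho=\sum_{i\le L}d_i/d_j$, which belongs to the fitted class, and let $P=\rho/(1+\rho)$. Then $P=M_L/(M_L+d_j)$ wherever the denominator is positive.

Take a competitor $\rho'$, with corresponding $P'$. By independence and $a\le e^{a-1}$, the square root of its likelihood ratio against $\rho$ has expectation at most

$$\exp\Big(n_0\sum_z(M_L+d_j)\big(\sqrt{PP'}+\sqrt{(1-P)(1-P')}-1\big)\Big)\le\exp\Big(-\frac{n_0}2\sum_zd_j\big(\sqrt P-\sqrt{P'}\big)^2\Big).$$

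The maximizer has likelihood ratio at least one. Apply Markov's inequality and a union bound over at most $|\mathcal W|^L$ competitors. With probability at least $1-\delta_0$,

$$\sum_zd_j\big(\sqrt P-\sqrt{\widehat P}\big)^2\le\frac{2L\iota}{n_0}\le\frac{\gamma}{250},\qquad\text{where }\widehat P=\frac{\widehat\rho_j}{1+\widehat\rho_j}.\tag{7}$$

At a pair $z$ with $d_j>0$, write $y=ud_j$ with $u\in[0,1)$. A point of $Z_j\setminus B_j$ has $\rho\le u$ and $\widehat\rho_j>2u$. A point of $B_j\cap\{y<M_L/4\}$ has $\widehat\rho_j\le2u$ and $\rho>4u$.

In either case, $\rho$ and $\widehat\rho_j$ lie on opposite sides of an interval $[a,2a]$ with $u\le a\le2$. Since $\frac{2a}{1+2a}\ge\frac65\cdot\frac a{1+a}$,

$$\big(\sqrt P-\sqrt{\widehat P}\big)^2\ge\big(\sqrt{6/5}-1\big)^2\frac a{1+a}\ge\frac u{250}.$$

The offending values of $y$ thus have length at most $250\,d_j(\sqrt P-\sqrt{\widehat P})^2$. Sum over $z$ using (7), and take a union bound over $j$ and $h$. ∎

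Write $q(\omega)=q\{f:\omega\in S_f\}$. By (1), $\int q(\omega)\,d\mu=1$ and $\mu\{q(\omega)>0\}\le C$. Define the *crowded set*

$$X=\bigcup_j\{\omega\in Z_j:q(\omega)>\Lambda/j\}.$$

**Lemma C.3 (Coverage by random anchors).** *For $f\sim q$ independent of the anchors:*

(a) *$\mathbb E\,\mu(S_f\cap\{y\ge M_{k-1}\})\le C/k$ for $1\le k\le K+1$. In particular, $\sum_{j\ge k}\mathbb E\,\mu(S_f\cap Z_j)\le C/k$.*

(b) *$\mathbb E\,\mu(S_f\cap\{y\ge M_L/4\})\le4C/L$.*

(c) *$\mathbb E\,\mu(S_f\cap X)\le3\gamma$.*

**Proof.** (a) A point with $y\ge M_{k-1}$ lies outside $S_{g_1},\dots,S_{g_{k-1}}$. The expectation is therefore at most $\int q(\omega)(1-q(\omega))^{k-1}d\mu\le C/k$.

(b) At a fixed $(h,z)$, the set has length at most $d_f\mathbf 1\{5d_f>d_f+M_L\}$. The numbers $d_f,d_1,\dots,d_L$ are exchangeable, and at most four of them exceed a fifth of their sum. So the expected length is at most $\frac4{L+1}\max_{f'}d_{f'}(h,z)$. Sum over $z$ and average over $h$.

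(c) A point of $X$ is missed by the first $\lfloor\Lambda/q(\omega)\rfloor$ anchors. This has probability at most $e^{1-\Lambda}\le3\gamma$. Integrate against $q(\omega)\,d\mu$. ∎

### C.2 Main Technical Result: Progress of PRUNE

**Lemma C.4 (Good advice exists).** *There is an advice $\alpha^\star$, determined by the MDP and Step 1 of PRUNE, such that*

$$\Pr\big[R_f^{\alpha^\star}(4)<\mathcal E_f/2-\eta/8\big]\le\tfrac18+O(c_0).$$

*The probability is over Step 1 and an independent $f\sim q$.*

**Proof.** Let $N_f=\{j>L:\mu(S_f\cap Z_j)>\gamma L/j\}$. Summing Lemma C.3(a) over dyadic $k$ gives

$$\mathbb E|N_f|\le\sum_k\frac{2k}{\gamma L}\cdot\frac Ck=\frac{2\Lambda K}L=\frac s8.$$

Call $f$ *regular* if $|N_f|\le s$. Let $\mathcal G$ be the event that $f$ is regular and the conclusion of Lemma C.2 holds. Then $\Pr[\mathcal G^c]\le1/8+1/K$.

For regular $f$, define

$$A_f=S_f\cap\bigcup_{j\in N_f}B_j,\qquad a_f=\Big(\int_{A_f}\Delta_f\,d\mu\Big)_+,\qquad e_{f,j}=\mathbf 1\{j\notin N_f\}\Big(\int_{(S_f\cap Z_j)\setminus A_f}\Delta_f\,d\mu\Big)_+.$$

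The advice $\alpha^\star$ guesses every ratio correctly, which Assumption 2.2 permits. In light blocks it uses $N=N_f$ and $I=\{j\in\mathcal J_k:e_{f,j}>0\}$. In the heavy block it uses $N=N_f$ if $a_f>0$, so that the targets partition $A_f$, and $N=\varnothing$ otherwise. Irregular candidates get empty index sets.

Put

$$\Sigma_f=\sum_je_{f,j},\qquad\widehat\Sigma_f=\sum_k\frac k{|\mathcal J_k|}\sum_{j\in\mathcal J_k}e_{f,j}.$$

Without damping and penalties, the score of a regular $f$ is exactly $a_f+\widehat\Sigma_f$. Also $\mathcal E_f\le a_f+\Sigma_f+\mathrm{Lost}_f$, where

$$\mathrm{Lost}_f=\mu(S_f\cap\{y\ge M_K\})+\sum_{j>L}\mu\big((S_f\cap Z_j)\setminus B_j\big).$$

Let $\mathrm{Damp}_f$ be the absolute change in the signal caused by damping. Let $\mathrm{Pen}_f$ be the undamped penalty in (3) at $\lambda=4$. Then

$$R_f^{\alpha^\star}(4)\ge\frac{\mathcal E_f}2-\Big[\mathrm{Lost}_f+\big(\Sigma_f/2-\widehat\Sigma_f\big)_++\mathrm{Damp}_f+\mathrm{Pen}_f\Big].\tag{8}$$

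We bound the expectation of each term in the bracket, multiplied by $\mathbf 1_{\mathcal G}$.

*Lost mass.* The region $\{y\ge M_K\}$ and the crowded set contribute at most $4\gamma$, by Lemma C.3(a) and (c). On $Z_j\setminus X$ we have $q(\omega)\le\Lambda/j$. By Lemma C.2, the remainder contributes at most $\sum_{j\le K}(\Lambda/j)\gamma\le\Lambda^2\gamma$.

*Subsampling.* Condition on $f$, the anchors and the envelopes. The lists are independent of these, so $\widehat\Sigma_f$ has mean $\Sigma_f$. Only blocks with $k>L$ are random, and in them $e_{f,j}\le\gamma L/k$. Hence

$$\mathrm{Var}(\widehat\Sigma_f)\le\sum_{k>L}\frac kL\sum_{j=k}^{2k-1}e_{f,j}^2\le\gamma\Sigma_f.$$

If $\Sigma_f=0$, the term vanishes. Otherwise apply $(x-a)_+\le x^2/(4a)$ with $x=\Sigma_f-\widehat\Sigma_f$ and $a=\Sigma_f/2$. The expectation is at most $\gamma/2$.

*Damping.* In light block $k$, at a point of $Z_j\setminus X$, we have $\bar c\le q(\omega)\le\Lambda/k$. There,

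$$\Pr[\mathrm{Bin}(k-1,\bar c)\ge3\Lambda]\le2^{-3\Lambda}(1+\bar c)^{k-1}\le2^{-3\Lambda}e^\Lambda\le\gamma.$$

Average over the lists and use $|\Delta_f|\le1$. The expectation is at most $\gamma+\mathbb E\mu(S_f\cap X)\le4\gamma$.

*Penalties.* By Lemma C.3(a), light block $k$ contributes at most $4\cdot\frac k{3K}\cdot\frac Ck=\frac43\gamma$. By Lemma C.2,

$$\mu(A_f)\le\mu(S_f\cap\{y\ge M_L/4\})+s\gamma.$$

By Lemma C.3(b), the heavy block then contributes at most $\frac{4L}{3K}\big(\frac{4C}L+s\gamma\big)=O(\Lambda\gamma)$.

The total is $O(\Lambda^2\gamma)=O(c_0\eta)$. By Markov's inequality, the probability that $\mathcal G$ holds and the bracket in (8) exceeds $\eta/8$ is $O(c_0)$. ∎

**Lemma C.5 (Guarantee for PRUNE).**

(a) *If $Q^\star\in\mathcal V$, it is removed with probability at most $(\Lambda+1)H\delta_0$.*

(b) *If at least half of $\mathcal V$ has $\mathcal E_f\ge\eta$, the expected fraction removed is at least $1/4$.*

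**Proof.** (a) Condition on Steps 1 and 2, and take $f=Q^\star$. The weight $b_f\in[0,1]$ is now a fixed function of $(j,z_h,U)$, and $\xi_{f,h}$ has mean zero given these variables. By (4), $\mathbb E\exp(\beta b_f(\xi_{f,h}-\beta))\le1$.

So, with probability at least $1-\delta_0$, the fresh sample in a given block and layer satisfies

$$k\,\widehat{\mathbb E}'[b_f(\xi_{f,h}-\beta)]\le\frac{k\log(1/\delta_0)}{\beta n}\le\frac{3K^2\iota}{Ln}\le\gamma.$$

If this holds for all blocks and layers, the validation score is at most $(\Lambda+1)\gamma<\eta/8$.

(b) By Lemma C.4,

$$\mathbb E\,q\{f:R_f^{\alpha^\star}(4)\ge3\eta/8\}\ge3/8-O(c_0).$$

Apply Lemma C.1 to the training sample with $\lambda=3$ and to the fresh sample with $\lambda=1$. Both conclusions hold except with probability $O(1/K)=O(c_0)$. When they hold, the choice of $\widehat\alpha$ and Markov's inequality under $q$ give

$$q\{\widehat R_f^{\widehat\alpha}(3)\ge\eta/4\}\ge q\{\widehat R_f^{\alpha^\star}(3)\ge\eta/4\}\ge q\{R_f^{\alpha^\star}(4)\ge3\eta/8\}-16\Lambda\gamma/\eta.$$

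Moreover,

$$\widehat R_f'^{\,\widehat\alpha}(1)\ge R_f^{\widehat\alpha}(2)-\mathrm{err}'_f\ge\widehat R_f^{\widehat\alpha}(3)-\mathrm{err}_f-\mathrm{err}'_f.$$

So every candidate with training score at least $\eta/4$ is removed, except for a set of $q$-measure at most $32\Lambda\gamma/\eta$. The expected fraction removed is at least $3/8-O(c_0)$, which is at least $1/4$ for small $c_0$. ∎

### C.3 Proof of Theorem 3.1

Condition on the accuracy of the estimates $\widehat v_f$. The bisection visits at most $\lceil\log_2(4/\varepsilon)\rceil\le\Lambda$ thresholds. Fix one threshold $u$. Let $Y_i$ be $|\mathcal V|$ after $i$ rounds, or $0$ if a round has accepted.

Suppose at least half of $\mathcal V$ has $\mathcal E_f<\eta$. By (1), each such $f$ satisfies $J(\pi_f)\ge u-3\varepsilon/8$, so the next round accepts with probability at least $1/4$. Otherwise Lemma C.5(b) applies.

In both cases $\mathbb E[Y_{i+1}\mid\text{past}]\le\frac34Y_i$. Hence

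$$\Pr[Y_T\ge1]\le|\mathcal F|(3/4)^T\le\delta/K.$$

By a union bound, the following all hold except with probability $\delta_0+\Lambda\delta/K+\Lambda T(1+(\Lambda+1)H)\delta_0\le\delta$:

- all value estimates are accurate;
- $Q^\star$ is never removed;
- every threshold ends in acceptance or with an empty version space.

On this event, acceptance gives $J(\widehat\pi)\ge u-5\varepsilon/8$. Non-acceptance implies $\widehat v_{Q^\star}<u$, and so $J(\pi^\star)\le u+\varepsilon/8$. Thus $J(\widehat\pi)\ge u_--5\varepsilon/8$ and $J(\pi^\star)\le u_++\varepsilon/8$ throughout. At termination the risk is at most $\varepsilon$.

The initial estimates use $O(\varepsilon^{-2}\log(|\mathcal F|/\delta_0))$ episodes. Each of the at most $\Lambda T$ rounds uses $O(\Lambda n+\varepsilon^{-2}\log(1/\delta_0))$ episodes. Since $K=\widetilde O(HC/\varepsilon)$ and $n=\widetilde O(K^{8/3}\iota/C)$, the stated bound follows. ∎

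## D Proofs from Section 4 (Lower Bound)

### D.1 Construction

Let $t$ be the largest power of two with $t^3\le C/(500\varepsilon)$, and let $p=C/(5t^2)$. By taking $c$ small, we can make $t$ exceed any required absolute constant and ensure

$$t^{-2}\le p\le1,\qquad p/t\ge100\varepsilon.$$

Let $\mathbb F$ and $\mathbb K$ be fields of sizes $t$ and $D=t^{16}$, and put $r=\log_2t$.

The action sets at the three layers are $\mathbb F^2$, $\mathbb F$ and $\mathbb K$. To get a common action set, pad each with copies of action $0$ that never earn the bonus defined below.

A *room* is a triple $\rho\in\mathbb F^3$. An instance is specified by:

- an index $g^\star\in\mathbb F^3$;
- a key $\kappa^\star\in\mathbb K\setminus\{0\}$;
- a polynomial $\theta_{\rho,u}$ over $\mathbb K$ of degree less than $r$, for every room $\rho$ and every $u\in\mathbb F$.

**Layer 1.** The initial state is $\mathsf{start}$ with probability $p$. Otherwise it is an absorbing state $\bot$. After action $v=(v_1,v_2)$ at $\mathsf{start}$, the environment does the following.

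1. It draws $\rho_1,\rho_3\in\mathbb F$ uniformly and sets $\rho_2=v_2-\rho_1v_1$.
2. It draws $\tau\in\mathbb K$ and $e\in\mathbb K^{\mathbb F}$ uniformly.
3. With probability $1/t$, it *flags* the episode and resets $e_{v_1}=0$.
4. It moves to the state $(\rho,\tau,y)$, where $y_u=\theta_{\rho,u}(\tau)+e_u$ for each $u\in\mathbb F$.

**Layer 2.** The state is *owned by $u$* if $u$ is the only coordinate with $y_u=\theta_{\rho,u}(\tau)$. From an unowned state, every action leads to $\mathsf{good}$ or $\bot$ with equal probability.

From a state owned by $u$, action $a$ determines the index $g=(u,\ \rho_1u+\rho_2,\ \rho_3u+a)$. The next state is $\mathsf{trap}_g$, $\mathsf{good}$ or $\bot$, with respective probabilities

$$(\tfrac12,\tfrac14,\tfrac14)\ \text{ if }g\ne g^\star,\qquad(\tfrac12,\tfrac12,0)\ \text{ if }g=g^\star.$$

**Layer 3.** Every action at $\mathsf{good}$ earns $1/4$. Action $\kappa^\star$ at $\mathsf{trap}_g$ earns $1/8$ if $g\ne g^\star$. All other base rewards are zero.

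**Policies and bonus.** For an index $g$ and key $\kappa$, the policy $\pi_{g,\kappa}$ plays $(g_1,g_2)$ at $\mathsf{start}$ and $g_3-\rho_3g_1$ in room $\rho$. It plays $\kappa$ at $\mathsf{trap}_{g'}$ for $g'\ne g$, and $0$ everywhere else.

To break ties, every action that agrees with $\pi_{g^\star,\kappa^\star}$ earns a bonus of $1/4$ with probability $1/D$. The total reward is at most one.

### D.2 Verifying the Assumptions

**Lemma D.1.** *There are classes with $\log|\mathcal F|=O(\log t)$ and $\log|\mathcal W|=O(\log^2t)$ for which every instance satisfies Assumptions 2.1 and 2.2 and $C_{\rm cov}\le C$.*

**Proof.** *Values.* Without the bonus, every action at $\mathsf{start}$ and at every room state has optimal value $1/8$. Indeed, the three possible transitions from a room give

$$\tfrac12\cdot\tfrac14,\qquad \tfrac12\cdot\tfrac18+\tfrac14\cdot\tfrac14,\qquad \tfrac12\cdot0+\tfrac12\cdot\tfrac14.$$

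The policy $\pi_{g^\star,\kappa^\star}$ is optimal for the base rewards at every state, and it is eligible for every bonus. Hence the bonus adds

$$\big(\mathbf 1\{a=\pi_{g^\star,\kappa^\star}(x)\}+3-h\big)/(4D)$$

to $Q_h^\star(x,a)$. So $Q^\star$ depends only on $(g^\star,\kappa^\star)$, and its unique greedy policy is $\pi_{g^\star,\kappa^\star}$. Let $\mathcal F$ consist of these at most $t^3D$ functions.

*Ratios.* At layer 2, $\pi_{g,\kappa}$ uses the $t^2$ room-action pairs with

$$\rho_2=g_2-\rho_1g_1,\qquad a=g_3-\rho_3g_1.\tag{9}$$

On these pairs its occupancy is

$$p\,t^{-2}D^{-t-1}\Big(1-\frac1t+\frac Dt\mathbf 1\{y_{g_1}=\theta_{\rho,g_1}(\tau)\}\Big)>0.\tag{10}$$

Two distinct indices share no pair if their first coordinates agree. Otherwise (9) gives exactly one shared pair. Away from a shared pair, the ratio is $0$, $1$ or $\infty$ in a way that does not depend on $\theta$. On the shared pair it depends on two polynomials. Equal indices give ratio $1$.

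The layer-1 occupancies do not depend on the instance. The layer-3 occupancies do not depend on $\theta$, because ownership is determined by $e$. So at most $|\mathcal F|^2t^3D^{2r}$ functions realize all ratios in all instances.

*Coverability.* It suffices to bound $\sum_z\max_{\pi\in\Pi}d_h^\pi(z)$, since we can take $\nu$ proportional to this maximum.

- At layer 1, the sum is at most $1+pt^2$.
- At layer 2, the constant part of (10) contributes at most $p/t^2$ for each of $t^4$ room-action pairs. The indicator part contributes $p/t$ for each of $t^3$ indices. The sum is at most $1+2pt^2$.
- At layer 3, the pair $(\mathsf{trap}_g,0)$ has occupancy at most $p/t$. A policy with another index reaches $\mathsf{trap}_g$ only through their shared pair and an accidental zero of $e$. So each pair $(\mathsf{trap}_g,\kappa)$ with $\kappa\ne0$ has occupancy at most $p/(t^2D)$. The sum is at most $2+pt^2+pt$.

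All three sums are at most $5pt^2=C$. ∎

### D.3 Proof of Theorem 4.1

Consider an algorithm that uses at most $n=t^5/(1000p)$ episodes. Then $n\le t^7$ and $n=\Theta(C^{4/3}\varepsilon^{-7/3})$.

Draw all polynomials independently and uniformly. Let $\mathbb P_{g,\kappa}$ be the law of the interaction and output when $(g^\star,\kappa^\star)=(g,\kappa)$. Let $\mathbb P_0$ be the law in a reference MDP with no distinguished index, no trap rewards and no bonus.

**Choosing the instance.** An episode *follows* $g$ if it begins at $\mathsf{start}$ and its first two actions are those of $\pi_{g,\kappa}$. Every episode from $\mathsf{start}$ follows exactly one index. Let $E_{g,\kappa}$ be the event that all of the following hold:

1. Action $(g_1,g_2)$ is played at $\mathsf{start}$ at most $t^3/25$ times.
2. At most $t^2/25$ episodes follow $g$.
3. Action $\kappa$ is never played at layer 3.
4. The output satisfies $\mathbb E_{\widehat\pi}\big[\widehat\pi_1((g_1,g_2)\mid\mathsf{start})+\sum_{g'}\widehat\pi_3(\kappa\mid\mathsf{trap}_{g'})\big]\le1/2$.

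The expected number of episodes from $\mathsf{start}$ is at most $t^5/1000$. Draw $(g,\kappa)$ uniformly, independently of a run under $\mathbb P_0$. By Markov's inequality, the four conditions fail with probabilities at most

$$\frac1{40},\qquad\frac1{40},\qquad\frac n{D-1},\qquad2\Big(\frac1{t^2}+\frac{t^3}{D-1}\Big).$$

So for large $t$ we can fix $(g,\kappa)$ with $\mathbb P_0(E_{g,\kappa})\ge0.9$.

**Indistinguishability.** Halt the algorithm just before any action that would violate conditions 1–3. The event $E_{g,\kappa}$ says that the algorithm is not halted and condition 4 holds, so its probability is unchanged. We now modify the process under both laws in three steps.

First, delete the bonus. This changes the law by at most $3n/D$ in total variation.

Second, let the layer-2 transition treat the state as owned exactly when the episode is flagged, with owner $v_1$. This matters only if the initial draw of $e$ has a zero coordinate, so it costs at most $nt/D$.

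After the second change, every unflagged coordinate of $y$ is masked by a uniform variable that is used nowhere else. We may therefore generate it as a fresh uniform value. Consider the $t^2$ polynomials $\theta_{\rho,g_1}$ with $\rho_2=g_2-\rho_1g_1$. They are now evaluated only in flagged episodes whose first action is $(g_1,g_2)$.

Third, replace these evaluations by fresh uniform values. A uniform polynomial of degree less than $r$ takes independent uniform values at any $r$ distinct points. The two processes can therefore be coupled unless $\tau$ repeats or one of these polynomials is evaluated more than $r$ times.

A repeat has probability at most $n^2/D$. Each of the at most $t^3/25$ plays of $(g_1,g_2)$ evaluates a given polynomial with probability $t^{-3}$, independently of the past. So the second event has probability at most $t^2\,25^{-r}\le t^{-2}$. The three changes together cost $O(t^{-2})$.

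In the modified process, when the first action is $(g_1,g_2)$, the flag is independent of everything observed before the third state. Condition on the remaining polynomials. The two processes then have identical conditional laws, except for the third state of an episode that follows $g$. There, the probabilities of $(\mathsf{trap}_g,\mathsf{good},\bot)$ are

$$\Big(\frac1{2t},\ \frac12,\ \frac12-\frac1{2t}\Big)\ \text{ under }\mathbb P_{g,\kappa},\qquad\Big(\frac1{2t},\ \frac12-\frac1{4t},\ \frac12-\frac1{4t}\Big)\ \text{ under }\mathbb P_0.$$

The KL divergence of the first from the second is at most the $\chi^2$ divergence, which is at most $1/(2t^2)$. At most $t^2/25$ episodes follow $g$, so the chain rule bounds the total KL divergence by $1/50$. Pinsker's inequality gives

$$\mathbb P_{g,\kappa}(E_{g,\kappa})\ge0.9-0.1-O(t^{-2})\ge2/3.$$

Hence $E_{g,\kappa}$ has probability at least $2/3$ for some fixed choice of the polynomials.

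**Risk on this event.** For any policy $\pi$,

$$J(\pi^\star)-J(\pi)=\sum_h\mathbb E^\pi\big[\max_aQ_h^\star(x_h,a)-Q_h^\star(x_h,a_h)\big].$$

Every term is nonnegative. Failing to play $\kappa$ at $\mathsf{trap}_{g'}$ with $g'\ne g$ costs at least $1/8$.

After any action at $\mathsf{start}$ other than $(g_1,g_2)$, such a trap is reached with probability at least $\frac1{2t}(1-t/D)\ge\frac1{4t}$, whatever the second action. By condition 4 and the inequality $(1-a)(1-b)_+\ge1-a-b$, the risk is at least

$$\frac18\cdot\frac p{4t}\cdot\frac12=\frac p{64t}>\varepsilon.$$

Together with Lemma D.1, this proves the theorem. ∎
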